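\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\ind}{\mathds{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SC}{\mathcal{S}_\alpha(C)}
\newcommand{\sg}[1]{^{\langle #1\rangle}}

\newdefinition{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Minimax extrapolation of stable random fields with a given covariation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how accurately a stationary symmetric $\alpha$-stable random field, $1<\alpha<2$, can be extrapolated when only its covariation function is known. For covariation functions with a radially non-increasing spectral density, we find the worst-case error up to constants that depend only on $\alpha$ and the dimension. On a grid of mesh $h$, it is never of smaller order than $h^{(\alpha+1)/2}$, even if the covariation function is analytic and nonlinear predictors are allowed. The least scale and the maximum covariation predictors attain the optimal order on regular grids. The covariation orthogonal predictor can fail: for a mixed moving average with covariation function $e^{-a|t|^2}$, its error grows exponentially at almost every point as the grid is refined.
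\end{abstract}

\end{frontmatter}

\section{Introduction}

The covariance function of a stationary Gaussian random field determines both the kriging weights and the kriging error. The smoother it is, the faster the error decays as the observations become dense. For instance, a Mat\'ern covariance of smoothness $\nu$ gives an error of order $h^\nu$ on a grid of mesh $h$, for every $\nu>0$, see \cite{Ste99,TW20}.

For symmetric $\alpha$-stable ($S\alpha S$) fields with $1<\alpha<2$, the usual substitute for the covariance is the covariation. Karcher, Shmileva and Spodarev \cite{KSS} studied three linear predictors for such fields: the least scale (LSL), the covariation orthogonal (COL) and the maximum covariation (MCL) predictor. They gave conditions for their existence, uniqueness and continuity, and found little difference between them in simulations.

The covariation function does not determine the law of a stable field. We ask what it still says about the error: \emph{how large can the extrapolation error be among all stationary $S\alpha S$ fields with a given covariation function?} Suppose that this function is the Fourier transform of a symmetric probability measure $\mu$ on $\R^d$, and put
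\begin{equation}\label{eq:Lambda}
\Lambda(h)=\int_{\R^d}\min\bigl\{1,(h|\xi|)^{\alpha+1}\bigr\}\,\mu(d\xi),\qquad h\ge 0 .
\end{equation}
We prove the following.
\begin{itemize}
\item For every such field, the errors of multilinear interpolation and of the LSL and MCL predictors inside a grid of mesh $h$ are at most of order $\Lambda(h)^{1/2}$ (Theorem~\ref{th:upper}).
\item If $\mu$ has a radially non-increasing density, then no predictor has a smaller order in the worst case. This includes nonlinear predictors that use the full law of the field (Theorem~\ref{th:lower} and Corollary~\ref{cor:minimax}).
\item The COL predictor can diverge, inside as well as outside the observation window. This happens for the covariation function $e^{-a|t|^2}$ (Theorem~\ref{th:COL}).
\end{itemize}
For the Mat\'ern model, the exponent $\nu$ is thus replaced by $\min\{\nu,(\alpha+1)/2\}$, with a logarithmic factor when the two numbers are equal.

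Upper, lower and minimax bounds for the errors of stable extrapolation are listed as an open problem in \cite[Section~5]{SSR}. We know of no earlier study of the class of fields with a prescribed covariation function. Minimax extrapolation within the class of harmonizable stable sequences is treated in \cite{MO16}, and a different error criterion, based on level sets, in \cite{DMS}. Our results are related to the failure of $L^p$-dissipativity, $p\neq2$, for operators of order greater than two. This failure was proved for differential operators in \cite{LM99}, and for fractional Laplacians with $p$ large or close to $1$ in \cite{LS}. Sources of individual arguments are named where they are used.

Section~\ref{sec:prelim} fixes the notation and introduces a functional that measures the errors. The results are stated in Section~\ref{sec:results} and applied to standard models in Section~\ref{sec:examples}. Section~\ref{sec:discussion} lists what remains open. All proofs are collected in the Appendix.

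\section{Preliminaries}\label{sec:prelim}

Throughout, $1<\alpha<2$, $\beta:=\alpha-1$ and $x\sg{\beta}:=|x|^\beta\operatorname{sign}x$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and $d$. The Fourier transform of a finite signed measure $\zeta$ is $\hat\zeta(\xi)=\int e^{i\langle\xi,t\rangle}\zeta(dt)$, and its total variation is $\|\zeta\|_{TV}$. Our reference for stable laws is \cite{ST94}.

We consider fields
\[
X(t)=\int_E f_t(x)\,M(dx),\qquad t\in\R^d,
\]
where $M$ is an $S\alpha S$ random measure with $\sigma$-finite control measure $m$ and $f_t\in L^\alpha=L^\alpha(E,m)$. Let $\|\cdot\|$ be the norm of $L^\alpha$ and $[g,f]:=\int_E g\,f\sg{\beta}\,dm$. A linear combination $\sum_i c_iX(t_i)$ has scale parameter $\sigma_{\sum_i c_iX(t_i)}=\|\sum_i c_if_{t_i}\|$. Its first absolute moment equals this scale times a constant that depends only on $\alpha$. If $X$ is stationary, its \emph{covariation function} is $\kappa(t)=[f_{s+t},f_s]$, which does not depend on $s$. Covariation functions add when independent fields are added.

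\begin{dfn}[Fields with a given covariation function]
Let $C=\hat\mu$, where $\mu$ is a symmetric probability measure on $\R^d$. We denote by $\SC$ the class of all stationary $S\alpha S$ fields of the above form with $\kappa=C$. We call $C$ \emph{unimodal} if $\mu$ has a density that is a non-increasing function of $|\xi|$.
\end{dfn}

The function $\Lambda$ in (\ref{eq:Lambda}) is non-decreasing and satisfies
\begin{equation}\label{eq:doubling}
\Lambda(rh)\le \max\{1,r^{\alpha+1}\}\,\Lambda(h),\qquad r,h\ge0 .
\end{equation}
In particular, $\Lambda(h)\ge\Lambda(1)h^{\alpha+1}$ for $h\le1$.

Let $A\sim S_{\alpha/2}((\cos(\pi\alpha/4))^{2/\alpha},1,0)$, and let $G$ be an independent centered stationary Gaussian field with continuous covariance function $K$. By \cite[Example~2.7.4]{ST94}, the \emph{sub-Gaussian} field
\begin{equation}\label{eq:subG}
\sqrt2\,K(0)^{1/\alpha-1/2}A^{1/2}G
\end{equation}
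has covariation function $K$. The choice $K=C$ gives the \emph{sub-Gaussian member} of $\SC$.

\begin{dfn}[The three predictors, see \cite{KSS}]
Let $t_1,\ldots,t_n\in\R^d$ be distinct. A predictor $\widehat{X(t_0)}=\sum_{i=1}^n\lambda_iX(t_i)$ with kernel $y=\sum_{i=1}^n\lambda_if_{t_i}$ is called
\begin{itemize}
\item \emph{LSL} if $y$ minimizes $\|y-f_{t_0}\|$,
\item \emph{MCL} if $y$ maximizes $[y,f_{t_0}]$ subject to $\|y\|=\|f_{t_0}\|$,
\item \emph{COL} if $[y-f_{t_0},f_{t_j}]=0$ for $j=1,\ldots,n$.
\end{itemize}
\end{dfn}

The norm of $L^\alpha$ is too coarse for the analysis of the MCL predictor. We use a functional that gives more weight to the set where the kernel to be predicted is small. For $f,v\in L^\alpha$, put
\[
D_f(v):=\Bigl(\int_E\theta(v,f)\,dm\Bigr)^{1/2},\qquad \theta(x,y):=(x^2+y^2)^{\alpha/2}-|y|^\alpha .
\]

\begin{lem}\label{lem:D}
The functional $D_f(v)$ is jointly continuous in $(f,v)$ and subadditive in $v$. Moreover:
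\begin{enumerate}
\item $D_f(v)^2\asymp\|f+v\|^\alpha-\|f\|^\alpha-\alpha[v,f]\asymp[v,f]-[v,f-v]$.
\item $\|v\|\lesssim D_f(v)\,(\|f\|+\|v\|)^{1-\alpha/2}$.
\item If $\zeta$ is a finite signed measure on a Euclidean space and $s\mapsto v_s\in L^\alpha$ is bounded and continuous, then
\[
D_f\Bigl(\int v_s\,\zeta(ds)\Bigr)^2\le\max\bigl\{\|\zeta\|_{TV},\|\zeta\|_{TV}^{\alpha-1}\bigr\}\int D_f(v_s)^2\,|\zeta|(ds).
\]
\item If $|f|\le9|g|+b$ with $g,b\in L^\alpha$, then $D_g(v)^2\lesssim D_f(v)^2+\|b\|^\alpha$.
\end{enumerate}
\end{lem}

For $X\in\SC$, we abbreviate $D_t:=D_{f_t}$. Parts 1 and 2 give $\|f_t-f_s\|^2\lesssim1-C(t-s)$, so $t\mapsto f_t$ is uniformly continuous.

\section{Extrapolation errors}\label{sec:results}

\subsection{Upper bound for the LSL and MCL predictors}

The upper bound rests on the following regularity property, which all members of $\SC$ share.

\begin{lem}\label{lem:reg}
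Let $X\in\SC$. For all $s,t,u\in\R^d$ and $v\in L^\alpha$,
\begin{align}
D_t(v)^2&\lesssim D_s(v)^2+\Lambda(|t-s|),\label{eq:change}\\
D_t(f_{t+u}-2f_t+f_{t-u})^2&\lesssim\Lambda(|u|).\label{eq:second}
\end{align}
\end{lem}

\begin{dfn}[Local weights]
Weights $\lambda_1,\ldots,\lambda_n$ for the locations $t_1,\ldots,t_n$ are \emph{$(h,L)$-local at $t_0$} if
\[
\sum_{i=1}^n\lambda_i=1,\qquad\sum_{i=1}^n\lambda_it_i=t_0,\qquad\sum_{i=1}^n|\lambda_i|\le L,\qquad\lambda_i=0\ \text{ whenever }|t_i-t_0|>h .
\]
\end{dfn}

The weights of multilinear interpolation on a grid of mesh $h$ are $(h\sqrt d,1)$-local. The one-sided predictor $2X(t_0-u)-X(t_0-2u)$ has $(2|u|,3)$-local weights.

\begin{thm}\label{th:upper}
Let $X\in\SC$, and suppose that $t_1,\ldots,t_n$ admit $(h,L)$-local weights at $t_0$. Then the linear predictor with these weights, the LSL predictor and every MCL predictor satisfy
\[
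\sigma_{\widehat{X(t_0)}-X(t_0)}\le c\,\Lambda(h)^{1/2},
\]
where $c$ depends only on $\alpha$, $d$ and $L$.
\end{thm}

Unimodality is not assumed in this theorem.

\subsection{Lower bound for arbitrary predictors}

In contrast to a covariance function, a covariation function can have negative Fourier coefficients. The next lemma produces many of them at high frequencies.

\begin{lem}\label{lem:wave}
Let $N\in\N$, and let $I_N$ be the set of the $N$ odd integers between $2N$ and $4N$. There are a real trigonometric polynomial $\Phi_N$ and numbers $\delta_{N,k}\gtrsim N^{-\alpha-2}$, $k\in I_N$, such that
\[
\int_0^{2\pi}\Phi_N(\varphi+s)\,\Phi_N(\varphi)\sg{\beta}\,d\varphi=\cos s-\sum_{k\in I_N}\delta_{N,k}\cos ks,\qquad s\in\R .
\]
\end{lem}

The negative coefficients have total mass $\gtrsim N^{-\alpha-1}$. They can cancel the covariation of oscillations of frequency about $N$ and amplitude $N^{-(\alpha+1)/2}$ in an independent sub-Gaussian field. These oscillations are then absent from the covariation function of the sum, but they still have to be predicted.

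\begin{thm}\label{th:lower}
Let $C$ be unimodal. There are fields $X_h\in\SC$, $h>0$, and a field $X_*\in\SC$ with the following properties. Let $|t_i-t_0|\ge h$ for $i=1,\ldots,n$, and let $\phi:\R^n\to\R$ be any Borel function. Then
\begin{enumerate}
\item $\E\,|X_h(t_0)-\phi(X_h(t_1),\ldots,X_h(t_n))|\gtrsim\Lambda(h)^{1/2}$;
\item $\E\,|X_*(t_0)-\phi(X_*(t_1),\ldots,X_*(t_n))|\gtrsim\Lambda(h)^{1/2}/\log(1/h)$, provided that $h\le1/2$.
\end{enumerate}
\end{thm}

\begin{cor}[Minimax error]\label{cor:minimax}
Let $C$ be unimodal and $n\ge2^d$. Then
\[
\inf_{t_1,\ldots,t_n}\ \inf_{(\phi_t)}\ \sup_{X\in\SC}\ \sup_{t\in[0,1]^d}\E\,\bigl|X(t)-\phi_t(X(t_1),\ldots,X(t_n))\bigr|\ \asymp\ \Lambda(n^{-1/d})^{1/2},
\]
where the $\phi_t$ are Borel functions. The order is the same if the locations and the predictors may depend on the law of $X$. It is attained on a regular grid by multilinear interpolation, by the LSL predictor and by the MCL predictor.
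\end{cor}

\begin{remark}\label{rem:nonunimodal}
Suppose only that $\mu\ge\varepsilon\mu_0$, where $0<\varepsilon<1$ and $\hat\mu_0$ is unimodal. Multiply the fields of Theorem~\ref{th:lower} for $\hat\mu_0$ by $\varepsilon^{1/\alpha}$, and add an independent sub-Gaussian field with covariation function $C-\varepsilon\hat\mu_0$. Conditioning on the added field shows that the lower bounds for $\mu_0$ persist, up to the factor $\varepsilon^{1/\alpha}$. Hence the minimax error has order $n^{-(\alpha+1)/(2d)}$ whenever $\int|\xi|^{\alpha+1}\mu(d\xi)<\infty$ and $\mu$ has a density that is bounded away from zero near the origin. Here the constants depend on $C$.
\end{remark}

\subsection{Divergence of the COL predictor}

For $X\in\SC$, the COL weights solve the simple kriging equations
\begin{equation}\label{eq:kriging}
\sum_{i=1}^n\lambda_iC(t_i-t_j)=C(t_0-t_j),\qquad j=1,\ldots,n .
\end{equation}
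The solution is unique if $\mu$ has a density. These weights are the same for all members of $\SC$, and for the sub-Gaussian member they coincide with the LSL weights \cite{KSS}. For other members they can be arbitrarily bad.

\begin{thm}\label{th:COL}
\begin{enumerate}
\item Let $C(t)=e^{-a|t|^2}$, $a>0$. There is a mixed moving average $X\in\SC$ whose COL predictors based on the grids $\{0,1/n,\ldots,1\}^d$ satisfy
\[
\lim_{n\to\infty}\frac1n\log\sigma_{\widehat{X(t_0)}-X(t_0)}=\sum_{l=1}^d\bigl(\log2+x_l\log x_l+(1-x_l)\log(1-x_l)\bigr)>0
\]
for Lebesgue almost every $t_0=(x_1,\ldots,x_d)\in[0,1]^d$.
\item Let $C$ be unimodal and $t_0\notin[0,1]^d$. Consider a sequence of linear predictors at $t_0$ with locations in $[0,1]^d$. If its error scales tend to $0$ for the sub-Gaussian member of $\SC$, then with the same weights they tend to $\infty$ for the field $X_*$ of Theorem~\ref{th:lower}.

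This applies to the COL predictors based on $t_1,\ldots,t_n$ if $(t_i)_{i\in\N}$ is a dense sequence of distinct points of $[0,1]^d$ and $\int e^{\varepsilon|\xi|}\mu(d\xi)<\infty$ for some $\varepsilon>0$.
\end{enumerate}
\end{thm}

\section{Examples}\label{sec:examples}

\begin{example}[Mat\'ern model]
Let $\mu$ have a density proportional to $(1+|\xi|^2)^{-\nu-d/2}$, $\nu>0$, and put $h=n^{-1/d}$. By Corollary~\ref{cor:minimax}, as $n\to\infty$ the minimax error has the order
\[
h^\nu\ \text{ if }\nu<\tfrac{\alpha+1}2,\qquad
h^{\nu}\sqrt{\log(1/h)}\ \text{ if }\nu=\tfrac{\alpha+1}2,\qquad
h^{(\alpha+1)/2}\ \text{ if }\nu>\tfrac{\alpha+1}2 .
\]
So the Gaussian rate $h^\nu$ is valid for the whole class $\SC$ if and only if $\nu<(\alpha+1)/2$. This holds for $\nu=1/2$ and $\nu=1$ and fails for $\nu=3/2$, whatever the value of $\alpha\in(1,2)$.
\end{example}

\begin{example}[Gaussian model]
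The sub-Gaussian field simulated in \cite[Section~4]{KSS} has $d=2$, $\alpha=3/2$ and, after normalization, $C(t)=e^{-100|t|^2}$. It is infinitely differentiable in probability, so its LSL error on a grid of $n$ points decays faster than any power of $n$. The minimax error in $\SC$ has order $n^{-5/8}$. By Theorem~\ref{th:lower}, the class contains a field that is not twice differentiable in probability, and by Theorem~\ref{th:COL} it contains a field for which the COL predictor diverges almost everywhere.
\end{example}

\section{Discussion and open problems}\label{sec:discussion}

A smooth fitted covariation function does not by itself justify the high-order weights that kriging assigns to it. These need a further assumption on the law, such as sub-Gaussianity. Without one, local linear interpolation already has the best worst-case order for unimodal $C$. The exponent $(\alpha+1)/2$ tends to $3/2$ as $\alpha\to2$, although there is no saturation for $\alpha=2$. This is consistent because the constant in Lemma~\ref{lem:wave} degenerates in that limit.

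Three questions remain open. First, we do not know the best factor that can replace $1/\log(1/h)$ in the second part of Theorem~\ref{th:lower}. Second, our lower bound uses sign changes of the kernels, so a larger exponent may hold for associated fields. Third, we have treated only positive semi-definite covariation functions, and the minimax error for the others is unknown.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
The function $\theta$ is continuous and $0\le\theta(x,y)\le|x|^\alpha$, which gives the joint continuity. It is even and convex in $x$. Since $s\mapsto s^{\alpha/2}$ is concave, $\theta(x,y)$ is non-increasing in $|y|$ and $\theta(x,y)/x^2$ is non-increasing in $|x|$. Hence $\sqrt{\theta(\cdot,y)}$ is subadditive, and by Minkowski's inequality so is $D_f$. The two monotonicity properties and the identity $\theta(\lambda x,y)=|\lambda|^\alpha\theta(x,y/\lambda)$ also give
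\begin{equation}\label{eq:scaling}
\theta(\lambda x,y)\le\max\{\lambda^2,|\lambda|^\alpha\}\,\theta(x,y).
\end{equation}
Part 3 follows from (\ref{eq:scaling}) and Jensen's inequality for the probability measure $|\zeta|/\|\zeta\|_{TV}$.

The four functions
\[
\theta(x,y),\qquad x^2(|x|+|y|)^{\alpha-2},\qquad|x+y|^\alpha-|y|^\alpha-\alpha xy\sg{\beta},\qquad x\bigl(y\sg{\beta}-(y-x)\sg{\beta}\bigr)
\]
are continuous, $\alpha$-homogeneous and positive for $x\ne0$. For $y=\pm1$, each is asymptotic to a positive multiple of $x^2$ as $x\to0$. So they are mutually comparable, which proves part 1. Part 2 follows from H\"older's inequality applied to
\[
|v|^\alpha=\bigl(v^2(|v|+|f|)^{\alpha-2}\bigr)^{\alpha/2}\bigl((|v|+|f|)^\alpha\bigr)^{1-\alpha/2}.
\]
For part 4, where $|f|\le18|g|$ we have $\theta(v,g)\le\theta(v,f/18)\le18^{2-\alpha}\theta(v,f)$. Elsewhere $|f|\le2b$, and so $\theta(v,g)\le|v|^\alpha\le\theta(v,f)+(2b)^\alpha$.
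\end{proof}

\subsection{Proofs for the LSL and MCL predictors}

Let $H$ be the Linnik density on $\R$, defined by $\hat H(\xi)=(1+|\xi|^\beta)^{-1}$. It has the representation
\[
H(r)=\int_0^\infty e^{-v|r|}\ell(v)\,dv,\qquad\ell(v)=\frac{\pi^{-1}\sin(\pi\beta/2)}{v^{\beta}+2\cos(\pi\beta/2)+v^{-\beta}},
\]
see \cite{KO96}. Since $|v\ell'(v)|\le\beta\ell(v)$, we have $(v\ell(v))'\ge0$. Therefore
\[
P(r):=-rH'(r)=\int_0^\infty e^{-v|r|}\,(v\ell(v))'\,dv
\]
is an even probability density. On $(0,\infty)$ it satisfies $P''\ge0$ and
\begin{equation}\label{eq:P}
P(s)=\int_s^\infty(r-s)P''(r)\,dr .
\end{equation}
From $H(r)=\int_0^1P(r/s)\,ds/s$ we get $\hat P(\xi)=(\xi\hat H(\xi))'$. Hence
\begin{equation}\label{eq:psi}
\psi(\xi):=\xi^2\bigl(1-\hat P(\xi)\bigr)=|\xi|^{\alpha+1}\,\frac{\alpha+|\xi|^\beta}{(1+|\xi|^\beta)^2}\le2|\xi|^{\alpha+1}.
\end{equation}
The function $1/(1+\psi)$ and its derivative are square integrable. So $1/(1+\psi)=\hat\rho$ for an even real function $\rho\in L^1(\R)$.

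Let $w(z)=\beta|z|^{\beta-1}$ be the derivative of $z\sg{\beta}$, and let $p_\tau$ be the density with $\hat p_\tau(\xi)=e^{-\tau|\xi|^\beta}$. Since $\beta<1$, the function $w$ is a multiple of the potential kernel of the symmetric $\beta$-stable process: $w=c_0\int_0^\infty p_\tau\,d\tau$ with $c_0=c_0(\alpha)>0$. Also $H=\int_0^\infty e^{-\tau}p_\tau\,d\tau$. The semigroup property gives $w*H=c_0\int_0^\infty(1-e^{-\tau})p_\tau\,d\tau$, that is,
\begin{equation}\label{eq:resolvent}
w*H+c_0H=w .
\end{equation}

The next lemma is deterministic. Its proof splits a function into level crossings and uses convexity on each of them. A reduction of this kind is used for a different nonlocal functional in \cite{AGMP}.

\begin{lem}\label{lem:crossing}
Let $u\in C^1[0,T]$, and interpret $(u')^2w(u)$ as $0$ where $u'=0$. Then
\[
\iint\limits_{0<s<t<T}P''(t-s)\bigl(u(t)-u(s)\bigr)\bigl(u(t)\sg{\beta}-u(s)\sg{\beta}\bigr)\,ds\,dt+c_0H(1)\int_0^T|u'|^\alpha\,\ind\{|u|\le|u'|\}\,dt\le\int_0^T(u')^2w(u)\,dt .
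\]
\end{lem}

\begin{proof}
For $a<b$, let $W(a,b)$ be the integral of $P''(t-s)$ over those $0<s<t<T$ for which $[a,b]$ lies between $u(s)$ and $u(t)$. For an interval $J$, the integral of $w(a)+w(b)$ over $\{a<b\}\cap J^2$ equals $|J|\int_Jw$. So the first term in the lemma equals
\begin{equation}\label{eq:levels}
\iint_{a<b}\bigl(w(a)+w(b)\bigr)W(a,b)\,da\,db .
\end{equation}

Call a component of $\{t\in(0,T):a<u(t)<b\}$ a \emph{crossing} if $u$ takes both values $a$ and $b$ at its endpoints. For each pair counted in $W(a,b)$, the interval $[s,t]$ contains a crossing. By (\ref{eq:P}), the pairs for which $[s,t]$ contains a given crossing $I$ contribute at most $P(|I|)$.

Put $F(p)=pP(1/p)$ for $p>0$ and $F(0)=0$. This function is convex and non-decreasing on $[0,\infty)$. Since $\int_I|u'|\,dt\ge b-a$, Jensen's inequality gives
\[
P(|I|)=|I|\,F(1/|I|)\le\int_IF\Bigl(\frac{|u'|}{b-a}\Bigr)dt .
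\]
The crossings are disjoint, so $W(a,b)\le\int_0^T\ind\{a<u<b\}\,F(|u'|/(b-a))\,dt$.

Insert this bound into (\ref{eq:levels}) and integrate first over $a$ and $b$. Fix $t$ with $p=|u'(t)|>0$, and let $z=u(t)$. Since $F(p/(b-a))=-H'((b-a)/p)$, we have
\[
\iint_{a<z<b}\bigl(w(a)+w(b)\bigr)F\Bigl(\frac p{b-a}\Bigr)da\,db=p\int_\R w(a)H\Bigl(\frac{z-a}p\Bigr)da=p^\alpha\,(w*H)(z/p).
\]
By (\ref{eq:resolvent}), adding $c_0p^\alpha H(z/p)$ to this quantity gives $p^\alpha w(z/p)=p^2w(z)$. It remains to note that $H\ge H(1)$ on $[-1,1]$ and to integrate over $t$.
\end{proof}

Call a continuous curve $(f_t)_{t\in\R}$ in $L^\alpha$ \emph{stationary} if the norms $\|\sum_ic_if_{t_i+s}\|$ do not depend on $s$. Let $g^1,\ldots,g^j$ be convolutions of such a curve with finite signed measures. The norms of the linear combinations of $g^1_t,\ldots,g^j_t$ do not depend on $t$, and they determine the symmetric spectral measure of the corresponding $S\alpha S$ vector \cite[Theorem~2.4.3]{ST94}. So $\int F(g^1_t,\ldots,g^j_t)\,dm$ does not depend on $t$ if $F$ is an even $\alpha$-homogeneous Borel function that is non-negative or bounded on the unit sphere. We refer to this fact as stationarity.

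\begin{lem}\label{lem:onescale}
Let $(f_t)_{t\in\R}$ be a stationary curve, $r=f-\rho*f$ and $\delta=[r_0,f_0]$. Then for all $v\in L^\alpha$,
\[
D_{f_0}(r_0)^2\lesssim\delta,\qquad D_{f_1}(v)^2\lesssim D_{f_0}(v)^2+\delta .
\]
\end{lem}

\begin{proof}
All terms are continuous under uniform convergence of the curve. We may therefore assume that $f=\eta*f^\circ$, where $f^\circ$ is a stationary curve and $\eta\in C_c^\infty(\R)$. Then $g=\rho*f$ has bounded derivatives of all orders, and
\begin{equation}\label{eq:r}
r=-g''+P*g'' .
\end{equation}
Indeed, both sides are convolutions of $f^\circ$ with integrable functions, and both of these functions have the Fourier transform $\hat\eta\,\psi/(1+\psi)$.

Put $\gamma(s)=[g_s,g_0]$ and
\[
V(s)=\int(g_s-g_0)\bigl(g_s\sg{\beta}-g_0\sg{\beta}\bigr)dm=2\gamma(0)-\gamma(s)-\gamma(-s),\qquad Z=\int|g_0'|^\alpha\,\ind\{|g_0|\le|g_0'|\}\,dm .
\]
The function $\gamma$ has bounded derivatives of all orders. Choose $s_n\to0$ such that $(g_{s_n}-g_0)/s_n\to g_0'$ $m$-a.e. Fatou's lemma applied to $V(s_n)/s_n^2$ yields
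\[
\int(g_0')^2w(g_0)\,dm\le-\gamma''(0).
\]

Take a jointly measurable version of $g''$. The formula $g_t=g_0+tg_0'+\int_0^t(t-s)g_s''\,ds$ then defines a version of $g$ such that $t\mapsto g_t(x)$ is $C^1$ for $m$-a.e.\ $x$, and its derivative is a version of $g'$. Apply Lemma~\ref{lem:crossing} to these functions, integrate with respect to $m$ and divide by $T$. By stationarity,
\[
\int_0^T\Bigl(1-\frac sT\Bigr)P''(s)V(s)\,ds+c_0H(1)Z\le-\gamma''(0).
\]
Let $T\to\infty$. Since $V(0)=V'(0)=0$, Taylor's formula and (\ref{eq:P}) give
\[
\int_0^\infty P''V\,ds=\int_0^\infty PV''\,ds=-\int_\R P\gamma''\,ds .
\]
By (\ref{eq:r}), we conclude that $c_0H(1)Z\le[r_0,g_0]$. Lemma~\ref{lem:D}(1) gives $\delta-[r_0,g_0]\asymp D_{f_0}(r_0)^2$. Hence
\begin{equation}\label{eq:energy}
Z+D_{f_0}(r_0)^2\lesssim\delta ,
\end{equation}
which contains the first assertion.

For the second one, put
\[
b=\int_0^1|g_t'|\,\ind\{|g_t|\le|g_t'|\}\,dt,\qquad\tilde r_t=|r_t|\,\ind\{|r_t|>|f_t|/2\}.
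\]
Then $\|b\|^\alpha\le Z$ by Jensen's inequality and stationarity. Also $\|\tilde r_t\|^\alpha\lesssim D_{f_t}(r_t)^2=D_{f_0}(r_0)^2$. For $m$-a.e.\ $x$ and a.e.\ $t\in[0,1]$,
\[
\frac d{dt}\bigl(e^t|g_t|\bigr)\ge e^t\bigl(|g_t|-|g_t'|\bigr)\ge-3|g_t'|\,\ind\{|g_t|\le|g_t'|\},
\]
so that $|g_0|\le3|g_1|+3b$. Moreover, $|g_0|\ge|f_0|/2-\tilde r_0$ and $|g_1|\le3|f_1|/2+\tilde r_1$. Together these give
\[
|f_0|\le9|f_1|+6b+2\tilde r_0+6\tilde r_1 .
\]
Now apply Lemma~\ref{lem:D}(4) and (\ref{eq:energy}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Put $r_t^u=f_t-\int\rho(s)f_{t+su}\,ds$ and apply Lemma~\ref{lem:onescale} to the curve $s\mapsto f_{t+su}$. By (\ref{eq:psi}),
\[
\delta=1-\int_\R\rho(s)C(su)\,ds=\int_{\R^d}\frac{\psi(\langle\xi,u\rangle)}{1+\psi(\langle\xi,u\rangle)}\,\mu(d\xi)\le2\Lambda(|u|).
\]
Since $t$ and $u$ are arbitrary, this proves (\ref{eq:change}) as well as
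\begin{equation}\label{eq:residual}
D_t(r_t^u)^2\lesssim\Lambda(|u|).
\end{equation}

We recover the second difference from these residuals by a dyadic decomposition. Let $\chi$ be even and smooth, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. Define
\begin{align*}
\omega_0(\xi)&=(2\cos\xi-2)\bigl(1-\chi(\xi)\bigr)\bigl(1+1/\psi(\xi)\bigr),\\
\omega_j(\xi)&=\bigl(2\cos(2^{-j}\xi)-2\bigr)\bigl(\chi(\xi/2)-\chi(\xi)\bigr)\bigl(1+1/\psi(\xi)\bigr),\qquad j\ge1 .
\end{align*}
The functions $4^j\omega_j$, $j\ge1$, are supported in $\{1\le|\xi|\le4\}$, and their derivatives of each order are bounded uniformly in $j$. The function $(1-\chi)/\psi$ is smooth, and it is integrable together with all its derivatives. Hence $\omega_j=\hat\zeta_j$ for even real measures $\zeta_j$ with
\[
\int(1+|s|^3)\,|\zeta_j|(ds)\lesssim4^{-j},\qquad j\ge0 .
\]
Since $1-\hat\rho=\psi/(1+\psi)$, we have $2\cos\xi-2=\sum_{j\ge0}\omega_j(2^j\xi)\,(1-\hat\rho(2^j\xi))$. The corresponding series of measures converges in total variation. With $u_j=2^ju$, it follows that
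\[
f_{t+u}-2f_t+f_{t-u}=\sum_{j\ge0}v_j,\qquad v_j=\int r^{u_j}_{t+su_j}\,\zeta_j(ds).
\]
By (\ref{eq:change}), (\ref{eq:residual}) and (\ref{eq:doubling}),
\[
D_t\bigl(r^{u_j}_{t+su_j}\bigr)^2\lesssim\Lambda(|u_j|)+\Lambda(|su_j|)\lesssim(1+|s|^3)\,2^{j(\alpha+1)}\Lambda(|u|).
\]
Lemma~\ref{lem:D}(3) now gives $D_t(v_j)^2\lesssim4^{-j\alpha}2^{j(\alpha+1)}\Lambda(|u|)=2^{-j\beta}\Lambda(|u|)$. As $D_t$ is subadditive and continuous, (\ref{eq:second}) follows by summation over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We start with the usual smoothing argument for moduli of smoothness, cf.~\cite[Chapter~6]{DL93}. Write $\Delta_t^u=f_{t+u}-2f_t+f_{t-u}$. By Lemma~\ref{lem:reg},
\begin{equation}\label{eq:nearby}
D_{t_0}(\Delta_t^u)^2\lesssim\Lambda(h)\qquad\text{for }|t-t_0|\le h,\ |u|\le h .
\end{equation}
Let $\Psi$ be a smooth even probability density supported in the unit ball, and put $g_t=\int\Psi(z)f_{t+hz}\,dz$. The second derivatives of $\Psi$ are even and have integral zero. Hence
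\[
g_t-f_t=\frac12\int\Psi(z)\,\Delta_t^{hz}\,dz,\qquad h^2\,\partial_k\partial_lg_t=\frac12\int\partial_k\partial_l\Psi(z)\,\Delta_t^{hz}\,dz .
\]
Let $y=\sum_i\lambda_if_{t_i}$, where the weights are $(h,L)$-local. Then
\[
y-f_{t_0}=\sum_i\lambda_i(f_{t_i}-g_{t_i})+(g_{t_0}-f_{t_0})+\sum_i\lambda_i\bigl(g_{t_i}-g_{t_0}-\langle t_i-t_0,\nabla g_{t_0}\rangle\bigr).
\]
By Taylor's formula with integral remainder, $y-f_{t_0}$ is an integral of the elements in (\ref{eq:nearby}) with respect to a signed measure of total variation $\lesssim L$. Note that $L\ge1$. So Lemma~\ref{lem:D}(3) gives
\begin{equation}\label{eq:local}
D_{t_0}(y-f_{t_0})^2\lesssim L^2\Lambda(h).
\end{equation}
Since $\|y-f_{t_0}\|\le L+1$, Lemma~\ref{lem:D}(2) proves the assertion for the local weights. The error scale of the LSL predictor is not larger.

Let $y^*$ be the kernel of an MCL predictor and $q=[y^*,f_{t_0}]\in[0,1]$. By Lemma~\ref{lem:D}(1),
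\[
B(z):=\|z\|^\alpha+\beta-\alpha[z,f_{t_0}]\asymp D_{t_0}(z-f_{t_0})^2,\qquad z\in L^\alpha .
\]
We have $B(y^*)=\alpha(1-q)$. The maximality of $q$ gives $[y,f_{t_0}]\le q\|y\|$, and by Young's inequality
\[
B(y)\ge\|y\|^\alpha+\beta-\alpha q\|y\|\ge\beta\bigl(1-q^{\alpha/\beta}\bigr)\ge\beta(1-q)=\frac\beta\alpha B(y^*).
\]
So (\ref{eq:local}) holds for $y^*$ as well. Since $\|y^*-f_{t_0}\|\le2$, Lemma~\ref{lem:D}(2) completes the proof.
\end{proof}

\subsection{Proofs for the lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:wave}]
For odd $k\in\N$, let
\[
b_k=\int_0^{2\pi}(\sin\varphi)\sg{\beta}\sin k\varphi\,d\varphi=2\int_0^\pi\sin^\beta\varphi\,\sin k\varphi\,d\varphi .
\]
Integrating the derivative of $\sin^{\beta+1}\varphi\,\sin((k+1)\varphi)$ over $[0,\pi]$ gives $(k+2+\beta)b_{k+2}=(k-\beta)b_k$. Since $b_1>0$ and $\beta<1$, all $b_k$ are positive. Moreover $b_{k+2}/b_k=1-2\alpha/k+O(k^{-2})$, and so $b_k\asymp k^{-\alpha}$.

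Put
\[
g(\varphi)=\frac1{N^2}\sum_{k\in I_N}\sin k\varphi=\frac{\sin^2(2N\varphi)-\sin^2(N\varphi)}{N^2\sin\varphi}.
\]
Then $|g(\varphi)|\le\min\{4|\sin\varphi|,\,N^{-2}|\sin\varphi|^{-1}\}$. Let $\Phi=\sin-\eta g$ with $0<\eta\le1/8$. As $|\eta g|\le|\sin|/2$, the mean value theorem gives $|\Phi\sg{\beta}-\sin\sg{\beta}|\le2\eta\,|\sin|^{\alpha-2}|g|$. Therefore
\[
\int_0^{2\pi}\bigl|\Phi\sg{\beta}-\sin\sg{\beta}\bigr|\,d\varphi\lesssim\eta\int_0^{1/N}\varphi^{\alpha-1}d\varphi+\frac\eta{N^2}\int_{1/N}^\infty\varphi^{\alpha-3}d\varphi\lesssim\eta N^{-\alpha}.
\]
We can thus fix $\eta=\eta(\alpha)$ such that $B_k=\int_0^{2\pi}\Phi(\varphi)\sg{\beta}\sin k\varphi\,d\varphi$ lies in $[b_k/2,2b_k]$ for all odd $k<4N$. The function $\Phi\sg{\beta}$ is odd, so
\[
\int_0^{2\pi}\Phi(\varphi+s)\,\Phi(\varphi)\sg{\beta}\,d\varphi=B_1\cos s-\frac\eta{N^2}\sum_{k\in I_N}B_k\cos ks .
\]
Take $\Phi_N=B_1^{-1/\alpha}\Phi$ and $\delta_{N,k}=\eta N^{-2}B_k/B_1$.
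\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $U_R$ be the uniform distribution on the ball $\{|\xi|\le R\}$. By unimodality, $\mu=\int U_R\,\Pi(dR)$ for a probability measure $\Pi$ on $(0,\infty)$. Consequently,
\begin{equation}\label{eq:Pi}
\Lambda(r)\le\int\min\{1,rR\}^{\alpha+1}\,\Pi(dR).
\end{equation}
We construct a field for each probability measure $Q$ on $(0,\infty)$, and choose $Q$ at the end.

\emph{Step 1: the field.} For $r,R>0$ and $j=0,1,\ldots$, put
\[
s=\min\{r,1/R\},\qquad N=\lceil2^j/(sR)\rceil,\qquad\epsilon_j=(1-2^{\alpha-2})\,2^{-j(2-\alpha)} .
\]
Then $\sum_j\epsilon_j=1$. On the set of tuples $(r,R,j,\xi,\varphi)$ with $\varphi\in[0,2\pi)$, take the control measure and the kernel
\[
\tfrac12\,Q(dr)\,\Pi(dR)\,\epsilon_j\,U_R(d\xi)\,d\varphi,\qquad\Phi_N(\langle\xi,t\rangle+\varphi).
\]
At the origin, the identity of Lemma~\ref{lem:wave} reads $\int_0^{2\pi}|\Phi_N|^\alpha d\varphi+\sum_k\delta_{N,k}=1$. So the kernel is in $L^\alpha$. It defines an $S\alpha S$ field $Y$, which is stationary because $d\varphi$ is invariant under rotations. By Lemma~\ref{lem:wave}, the covariation function of $Y$ is $C/2-\hat\mu_1$, where
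\[
\mu_1=\frac12\iint\sum_{j\ge0}\epsilon_j\sum_{k\in I_N}\delta_{N,k}\,U_{kR}\ \Pi(dR)\,Q(dr)
\]
has mass at most $1/2$.

Let $G$ be Gaussian with covariance function $K=C/2+\hat\mu_1$, and let $Y$, $A$ and $G$ be independent. By (\ref{eq:subG}),
\begin{equation}\label{eq:X}
X=Y+c_GA^{1/2}G,\qquad c_G=\sqrt2\,K(0)^{1/\alpha-1/2},
\end{equation}
belongs to $\SC$. Since $K(0)\ge1/2$, we have $c_G\ge1$.

\emph{Step 2: the spectral density of $G$.} As $sR=\min\{1,rR\}\le1$, we have $2^j\le NsR\le2^{j+1}$. Hence $2^j/s\le kR\le2^{j+3}/s$ for $k\in I_N$. On the ball $\{|\xi|\le2^j/s\}$, the density of $\epsilon_j\sum_k\delta_{N,k}U_{kR}$ is therefore
\[
\gtrsim\epsilon_j\,N^{-\alpha-1}(2^{-j}s)^d\gtrsim(sR)^{\alpha+1}s^d\,2^{-j(d+3)} .
\]
For each $\xi$, use the smallest $j\ge0$ with $2^j\ge s|\xi|$. This shows that the density of $\mu_1$ satisfies
\begin{equation}\label{eq:density}
\frac{d\mu_1}{d\xi}\gtrsim\iint\min\{1,rR\}^{\alpha+1}\,q_s(\xi)\,\Pi(dR)\,Q(dr),\qquad q_s(\xi):=\frac{s^d}{(1+s|\xi|)^{d+3}} .
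\end{equation}

\emph{Step 3: the kriging variance of $G$.} Let $|t_i-t_0|\ge h$ for $i=1,\ldots,n$. Let $\zeta$ be a signed measure with mass $1$ at $t_0$ and arbitrary masses at $t_1,\ldots,t_n$. Fix a smooth function $\eta$ supported in the open unit ball with $\eta(0)=1$. For $s\le h$, Fourier inversion and the Cauchy--Schwarz inequality give
\[
1=\int\eta\Bigl(\frac{t-t_0}s\Bigr)\zeta(dt)\le\int|\hat\zeta(\xi)|\,s^d|\hat\eta(s\xi)|\,d\xi\lesssim\Bigl(\int|\hat\zeta(\xi)|^2q_s(\xi)\,d\xi\Bigr)^{1/2}.
\]
We have $\Var\int G\,d\zeta\ge\int|\hat\zeta|^2d\mu_1$. By (\ref{eq:density}) and (\ref{eq:Pi}), the conditional variance $\tau^2$ of $G(t_0)$ given $G(t_1),\ldots,G(t_n)$ thus satisfies
\[
\tau^2\gtrsim\int_{(0,h]}\Lambda(r)\,Q(dr).
\]

\emph{Step 4: arbitrary predictors.} Condition on $Y$, $A$ and $G(t_1),\ldots,G(t_n)$. Then $X(t_1),\ldots,X(t_n)$ are fixed, while $X(t_0)$ is normal with variance $c_G^2A\tau^2$. Hence
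\[
\E\,|X(t_0)-\phi(X(t_1),\ldots,X(t_n))|\ge\sqrt{2/\pi}\;\tau\,\E A^{1/2}\gtrsim\Bigl(\int_{(0,h]}\Lambda(r)\,Q(dr)\Bigr)^{1/2}.
\]
Let $X_h$ be the field for which $Q$ is the unit mass at $h$. This proves part 1. Let $X_*$ be the field for which $Q$ has mass $1/(l(l+1))$ at $2^{-l}$, $l\in\N$. Part 2 follows from (\ref{eq:doubling}) by keeping only the atom with $h/2<2^{-l}\le h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Let $h=n^{-1/d}/3$. Any $n$ balls of radius $h$ have total volume less than $1$. So for every choice of locations, some point of $[0,1]^d$ is at distance at least $h$ from all of them. The field $X_h$ does not depend on the locations or on the predictor. Hence Theorem~\ref{th:lower} and (\ref{eq:doubling}) give the lower bound in both forms.

For the upper bound, take the regular grid in $[0,1]^d$ with $\lfloor n^{1/d}\rfloor\ge2$ points on each edge. Its mesh is $\lesssim n^{-1/d}$, and Theorem~\ref{th:upper} applies with $L=1$.
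\end{proof}

\subsection{Proofs for the COL predictor}

\begin{proof}[Proof of Theorem~\ref{th:COL}]
1. Let $f_t$ be a jointly measurable kernel of the field $X_*$ for the unimodal function $e^{-a|t|^2/2}$. Let $s_0,s_1,\ldots$ be finitely many points at mutual distances at least $h$, where $h\le1/2$. Since $\alpha+1<3$, Theorem~\ref{th:lower} and (\ref{eq:doubling}) give
\begin{equation}\label{eq:separated}
\Bigl\|\sum_ic_if_{s_i}\Bigr\|\ge c\,h^{3/2}|c_j|\qquad\text{for every }j,
\end{equation}
with $c=c(a,\alpha,d)>0$.

Let $\chi(t)$ be the positive multiple of $\exp\{-a\alpha|t|^2/(2\beta)\}$ with $\int\chi^\alpha dt=1$. Completing the square shows that $\int\chi(t+z)\chi(z)^\beta dz=e^{-a|t|^2/2}$. Hence the mixed moving average
\[
X(t)=\int_{E\times\R^d}\chi(t-z)f_{t-z}(x)\,M(dx,dz)
\]
with control measure $m(dx)\,dz$ belongs to $\SC$. Apply (\ref{eq:separated}) to the points $s_i-z$ and the coefficients $c_i\chi(s_i-z)$, raise to the power $\alpha$ and integrate over $z$. We obtain
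\begin{equation}\label{eq:separated2}
\sigma_{\sum_ic_iX(s_i)}\ge c\,h^{3/2}\max_j|c_j| .
\end{equation}

By the Borel--Cantelli lemma, almost every $t_0$ satisfies $\operatorname{dist}(nx_l,\mathbb{Z})\ge n^{-2}$ for all $l$ and all large $n$. Fix such a point with all $x_l\ne1/2$, and let $\lambda^{(n)}$ be the largest absolute value of a COL weight. By (\ref{eq:separated2}) with $h=n^{-3}$ and the triangle inequality,
\begin{equation}\label{eq:sandwich}
c\,n^{-9/2}\lambda^{(n)}\le\sigma_{\widehat{X(t_0)}-X(t_0)}\le1+(n+1)^d\lambda^{(n)} .
\end{equation}

Both $C$ and the grid have product form. So the solution of (\ref{eq:kriging}) is the tensor product of the one-dimensional weights $\lambda_j(x_l)$, $0\le j\le n$. We compute these by the substitution used in \cite{PD05} to study the Runge phenomenon for Gaussian interpolation. The function $\lambda_j$ lies in the span of the functions $e^{-a(x-i/n)^2}$, $0\le i\le n$. It equals $1$ at $j/n$ and $0$ at the other nodes. This span consists of the polynomials of degree at most $n$ in $e^{2ax/n}$, multiplied by $e^{-ax^2}$. Hence
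\[
\lambda_j(x)=e^{a(j/n)^2-ax^2}\prod_{i\ne j}\frac{e^{2ax/n}-e^{2ai/n^2}}{e^{2aj/n^2}-e^{2ai/n^2}} .
\]
By the mean value theorem, the $i$-th factor equals $(nx-i)/(j-i)$ times a number in $[e^{-2a/n},e^{2a/n}]$. Up to a factor in $[e^{-3a},e^{3a}]$, the value $|\lambda_j(x)|$ is therefore
\[
\prod_{i\ne j}\Bigl|\frac{nx-i}{j-i}\Bigr|=\binom nj\,\frac{\Gamma(nx+1)\,\Gamma(n-nx+1)}{n!}\,\frac{|\sin\pi nx|}{\pi|nx-j|}.
\]
For $x=x_l$ and large $n$, the last fraction lies between $n^{-3}/2$ and $1$. Stirling's formula gives
\[
\lim_{n\to\infty}\frac1n\log\max_j|\lambda_j(x_l)|=\log2+x_l\log x_l+(1-x_l)\log(1-x_l)>0 .
\]
Together with (\ref{eq:sandwich}), this proves part 1.

2. Write the error of the $n$-th predictor as $\int X\,d\zeta_n$, where $\zeta_n$ has mass $1$ at $t_0$ and is otherwise supported in $[0,1]^d$. For the sub-Gaussian member, the squared error scale is $\int|\hat\zeta_n|^2d\mu$, and it tends to $0$ by assumption. The density of $\mu$ is bounded away from zero on some ball $B$. So $\hat\zeta_n\to0$ in $L^2(B)$.

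For $X_*$, the error scale is at least that of the second summand in (\ref{eq:X}). In (\ref{eq:density}) we now have $s\le1/2$, and so $q_s(\xi)\ge s^d(1+|\xi|)^{-d-3}$. The squared error scale is thus at least
\[
c'\int|\hat\zeta_n(\xi)|^2(1+|\xi|)^{-d-3}\,d\xi ,
\]
where $c'>0$ does not depend on $n$. Suppose that it stays bounded along a subsequence. Then a further subsequence of $(\zeta_n)$ converges weakly in the Sobolev space of order $-(d+3)/2$. The limit $\zeta$ is a distribution with compact support. It is not zero, because it coincides with the unit mass at $t_0$ near $t_0$. Its Fourier transform is entire and vanishes on $B$, which is a contradiction.

The last assertion is a known property of kriging with an analytic covariance, cf.~\cite{VB10}, and we recall the argument. Let $G$ be Gaussian with covariance function $C$. The moment condition makes $t\mapsto G(t)$ a real-analytic map into $L^2(\Omega)$. A random variable orthogonal to all $G(t_i)$, $i\ge1$, is then orthogonal to $G(t)$ for $t\in[0,1]^d$, and hence for all $t\in\R^d$. So $G(t_0)$ lies in the closed span of the $G(t_i)$, $i\ge1$, and the kriging variances $\int|\hat\zeta_n|^2d\mu$ tend to $0$.
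\end{proof}

\end{document}
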